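# SHARP THRESHOLDS FOR NOISELESS ROBUST COMPLETION OF GENERIC LOW-TUBAL-RANK TENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for robust tensor completion usually specify the sample size only up to constant or logarithmic factors. This paper finds the leading constant for noiseless exact recovery of a generic $d_1\times d_2\times d_3$ tensor of tubal rank $r$, when $rd_3\gg\log(d_1+d_2)$ and $\min(d_1,d_2)\gg r\log(d_1d_2d_3)$. Suppose about $N$ random entries are observed and a fraction $\gamma$ of them is corrupted, and put $\rho=rd_3(d_1+d_2)/N$. For outliers at random positions, the threshold is $\gamma+\rho=1$ if their values are continuously distributed and $2\gamma+\rho=1$ if their values are adversarial. For adversarial positions occupying at most a fraction $\gamma$ of the samples in every horizontal and lateral slice, $\rho$ is replaced by $\max(\rho,1/2)$. The estimators are not claimed to be efficient, and the matching lower bounds hold for all estimators.

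***Index Terms***— robust tensor completion, tubal rank, exact recovery, sharp threshold, degrees of freedom

## 1. INTRODUCTION

Multi-way data are often both incomplete and grossly corrupted. The low-tubal-rank model [1] has become a standard tool for such data, with guarantees for completion [2], robust principal component analysis [3] and their combination [4–6].

Wang et al. [5] bound the error of a weighted tubal nuclear norm estimator for robust completion. Their bound does not yield exact recovery, even without noise. They also observe that the order of the sample size is limited by the $rd_3(d_1+d_2-r)$ degrees of freedom of the model. Exact recovery is known under incoherence, with unspecified constants, logarithmic factors and a small fraction of randomly placed errors [4]. A basic question remains: how close to the degrees of freedom can one get, and how many extra samples does each outlier cost?

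We answer this question to leading order for generic tensors and noiseless observations, under the size condition (5) below. At a random position, an outlier with a continuously distributed value costs the same as one missing entry, and an outlier with an adversarial value costs the same as two. Adversarial positions that are spread over the slices add exactly one obstruction: the outlier fraction must be below $1/2$ and $1/4$, respectively. The results are information-theoretic and include matrices ($d_3=1$).

The proof describes where any other low-tubal-rank tensor can agree with a generic one. Apart from a sparse remainder, it agrees on a bounded number of blocks. Outside these blocks, it can fit essentially no more samples than it has free parameters.

## 2. PRELIMINARIES AND A STRUCTURE LEMMA

### 2.1. Notations

Table 1 collects the main notations. The third mode is indexed by $\mathbb Z_n$. A *slice* always means a horizontal or a lateral slice. We write $[d]=\{1,\dots,d\}$, and $\vee,\wedge$ for maximum and minimum. The number of nonzero entries is $\|\cdot\|_0$.

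**Table 1**: List of notations

| Notations | Descriptions | Notations | Descriptions |
|---|---|---|---|
| $\mathcal L^*$ | true tensor | $Z_{\mathcal X}$ | $\{e:\mathcal X_e=\mathcal L^*_e\}$ |
| $n$ | $d_3$ | $D$ | $d_1d_2d_3$ |
| $m$ | $rd_3$ | $P$ | $m(d_1+d_2)$ |
| $\mathbb T_r$ | real tensors of tubal rank $\le r$ | $D_f$ | $P-r^2d_3$, the degrees of freedom |

### 2.2. T-product, Generic Tensors and Blocks

**Definition 1 (Tubal rank [1])** *A tensor lies in $\mathbb T_r$ if it is the t-product of a $d_1\times r\times d_3$ tensor and an $r\times d_2\times d_3$ tensor, that is, their matrix product with tubes multiplied by circular convolution.*

Identify $\mathbb R^m$ with the functions on $[r]\times\mathbb Z_n$, and let $(\pi^su)(l,t)=u(l,t+s)$. After reversing the tubes of the second factor, $\mathbb T_r$ consists of the tensors

$$\mathcal X(u,v)_{ijt}=\langle\pi^tu_i,v_j\rangle,\qquad u_i,v_j\in\mathbb R^m.$$

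Call $x=(i,s)\in[d_1]\times\mathbb Z_n$ a *row* and $y=(j,s')\in[d_2]\times\mathbb Z_n$ a *column*. Put $u_x=\pi^su_i$ and $v_y=\pi^{s'}v_j$. The pair $xy$ *represents* the entry $(i,j,s-s')$, whose value is $\langle u_x,v_y\rangle$. The $n$ rows or columns belonging to one slice form its *fibre*.

**Definition 2 (Generic tensor)** *$\mathcal L^*=\mathcal X(u,v)$ is generic if the $P$ coordinates of $(u,v)$ are algebraically independent over $\mathbb Q$.*

This holds almost surely when the factors have a density, as in the Gaussian model of [5].

**Lemma 1** *For generic $(u,v)$, any $m$ of the vectors $u_x$ are linearly independent, and so are any $m$ of the $v_y$.*

**Definition 3 (Cell, block)** *A cell with subgroup $H\le\mathbb Z_n$ is a set $A\cup B$ of rows $A$ and columns $B$ that meets each fibre either not at all or in one coset of $H$. Its block is the set of entries represented by $A\times B$. Let $\mathfrak B_q$ be the family of unions of at most $q$ blocks, each with $|A|,|B|\ge m$ and $n/|H|\le q$.*

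Since $\mathbb Z_n$ has at most one subgroup of each index,

$$|\mathfrak B_q|\le\big(1+q(q+1)^{d_1+d_2}\big)^q. \tag{1}$$

**Lemma 2 (Structure of agreement sets)** *For every $\theta\in(0,1)$ there are $q,C$ with the following property. If $d_1\wedge d_2\ge Cr\log D$, $d_1\wedge d_2\ge2$ and $\mathcal L^*$ is generic, then every $\mathcal X\in\mathbb T_r$ has a set $\mathcal B_{\mathcal X}\in\mathfrak B_q$ with*

$$\mathcal B_{\mathcal X}\subset Z_{\mathcal X},\qquad |Z_{\mathcal X}\setminus\mathcal B_{\mathcal X}|\le\theta D. \tag{2}$$

## 3. ROBUST TENSOR COMPLETION

### 3.1. The Observation Model

Each entry belongs to the observed set $\Omega$ with probability $p$, independently of the other entries and of $\mathcal L^*$. Put $N=pD$ and $\rho=P/N$. An unknown subset $\Omega_b\subset\Omega$ is corrupted. We observe $(Y_e)_{e\in\Omega}$, where $Y_e=\mathcal L^*_e$ on $\Omega_c=\Omega\setminus\Omega_b$.

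**Assumption 1** *The outliers follow one model from each of the following pairs.*

*(I) The positions are **random** if each sample lies in $\Omega_b$ independently with probability $\gamma$. They are **slice-bounded** if $\Omega_b$ is any set, possibly depending on $\mathcal L^*$ and $\Omega$, that contains at most a fraction $\gamma$ of the samples in every slice.*

*(II) The values are **continuous** if $(Y_e)_{e\in\Omega_b}$ has a joint density given $\mathcal L^*,\Omega,\Omega_b$. In this case put $c=1$. They are **arbitrary** if an adversary chooses them with full knowledge, possibly leaving some unchanged. In this case put $c=2$.*

### 3.2. Problem Formulation

We use the noiseless, rank-constrained form of the nonconvex problem posed in [5]:

$$\min_{\mathcal X\in\mathbb T_r}\ |\{e\in\Omega:\mathcal X_e\ne Y_e\}|. \tag{3}$$

For slice-bounded positions with arbitrary values, we use instead

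$$\text{find }\mathcal X\in\mathbb T_r\text{ that misfits at most a fraction }\gamma\text{ of the samples in every slice.} \tag{4}$$

## 4. RECOVERY PERFORMANCE

Define

$$\Gamma=\begin{cases}c\gamma+\rho&\text{for random positions,}\\ c\gamma+(\rho\vee\tfrac12)&\text{for slice-bounded positions.}\end{cases}$$

In each result below, $\varepsilon\in(0,1)$ is arbitrary and $C$ is a sufficiently large constant depending only on $\varepsilon$. We assume $d_1,d_2\ge2$ and

$$rd_3\ge C\log(d_1+d_2),\qquad d_1\wedge d_2\ge Cr\log D. \tag{5}$$

In particular $D_f\ge(1-1/C)P$. "With high probability" means with probability at least $1-e^{-m/C}$.

**Theorem 1 (Exact recovery)** *Assume (5), let $\mathcal L^*$ be generic, and let $\Gamma\le1-\varepsilon$. Then, with high probability, $\mathcal L^*$ is the unique solution of Problem (4) for slice-bounded positions with arbitrary values, and of Problem (3) in the other three cases.*

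**Corollary 1 (Sample outliers)** *Let $\mathcal L^*$ be generic. Suppose that some lateral slices, fixed in advance, are wholly corrupted and are each observed at least $m$ times. Suppose that the subtensor of the other lateral slices satisfies the hypotheses of Theorem 1, and that all corrupted values are jointly continuous. Then, with high probability, every solution of (3) equals $\mathcal L^*$ on this subtensor.*

Both results follow from bounds that hold for all competing tensors at once.

**Theorem 2 (Uniform separation)** *Assume (5) and let $\mathcal L^*$ be generic. Each statement holds with high probability.*

*(I) If the positions are random and $\tau:=1-2\gamma-\rho\ge\varepsilon$, then every $\mathcal X\in\mathbb T_r\setminus\{\mathcal L^*\}$ satisfies*

$$|\Omega_c\setminus Z_{\mathcal X}|-|\Omega_b\setminus Z_{\mathcal X}|\ \ge\ \Big(\tau-\frac\varepsilon2\Big)N\Big(\frac{\|\mathcal X-\mathcal L^*\|_0}{D}\vee\frac1{d_1\vee d_2}\Big). \tag{6}$$

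*(II) If $\beta:=(\rho\vee\frac12)+\varepsilon\le1$, then no $\mathcal X\in\mathbb T_r\setminus\{\mathcal L^*\}$ agrees with $\mathcal L^*$ on at least a fraction $\beta$ of the samples in every slice.*

Part (I) with $\gamma=0$ also covers $b$ completely unrestricted errors when $\rho\le1-\varepsilon$. A solution of (3) then differs from $\mathcal L^*$ on at most $2b$ samples. It is therefore exact outside a fraction $2b/((1-\rho-\varepsilon/2)N)$ of all entries.

**Remark 1 (Connection with previous works)**

(I) The bound of [5] is informative for $N$ of order $rd_3(d_1\vee d_2)$ times a logarithm. With randomly placed continuous outliers, Theorem 1 needs only $(1+o(1))D_f$ clean samples, for any fixed $\gamma<1$. For comparison, the guarantee of [7] uses $3D_f+1$ Gaussian measurements without outliers.

(II) For incoherent $d\times d$ matrices without outliers, $O(rd\log d)$ entries suffice for nuclear norm minimization [8]. Generic identifiability is studied in [9, 10], for fixed rank and random entries in [11], and with sparse errors in [12]. Thresholds for the related rigidity problem in growing dimension are studied in [13, 14]. We know of no earlier sharp threshold at the degrees of freedom with a constant fraction of outliers, even for matrices. We claim no priority for the special case $\gamma=0$.

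(III) Three ideas are adapted from earlier work. The colouring in Lemma 4 is a shift-equivariant version of the rigid partitions of [13]. The passage from local to global uniqueness by deleting a slice follows [15, 16]. Lemma 6 is a sample compression argument [17], related to the dense closure argument of [18].

**Remark 2 (Limitations)** Unlike [5], we do not treat noise or all bounded tensors, and we give no efficient algorithm. Adversarial whole-slice outliers are covered only by the bound for unrestricted errors. The first condition in (5) cannot be dropped: if $m=o(\log(d_1+d_2))$ and $N=O(P)$, some slice is typically unobserved.

The next theorem shows that all four thresholds are sharp.

**Theorem 3 (Lower bounds)** *Assume (5), let $\mathcal L^*$ have i.i.d. standard Gaussian factors, and let $\Gamma\ge1+\varepsilon$. In each of the four cases there is an admissible distribution of outliers under which every estimator returns $\mathcal L^*$ with probability at most $\frac12+e^{-m/C}$.*

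## 5. PROOFS

Throughout, $(u,v)$ denotes the generic factors of $\mathcal L^*$, and $C$ is taken large in terms of all other constants. We use three standard facts.

**(F1)** Let $\Phi$ be a polynomial map with rational coefficients. Its Jacobian has maximal rank $k$ at a generic point, and the value of $\Phi$ there has transcendence degree $k$ over $\mathbb Q$. Every value of $\Phi$ has transcendence degree at most $k$. A value attaining $k$ satisfies the same rational polynomial equations as the generic value.

**(F2)** (Bézout inequality [19].) The irreducible components of the common zero set of any polynomials of degree at most two on $\mathbb C^P$ have total degree at most $2^P$. Intersecting a variety with one quadric at most doubles its total degree.

**(F3)** If a binomial variable $X$ has mean at most $M$, then $\mathbb P(|X-\mathbb EX|\ge\eta M)\le2e^{-\eta^2M/3}$ for $\eta\le1$, and $\mathbb P(X\ge t)\le(eM/t)^t$ for $t\ge M$.

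### 5.1. Proof of Lemma 1

Choose $m$ rows, with shifts $S_i\subset\mathbb Z_n$ in slice $i$. Their determinant is an integer polynomial in $u$, so it suffices to find a complex point where it is nonzero.

Let $\omega=e^{2\pi\sqrt{-1}/n}$. For $0\le k<m$, put $f_k(l,t)=\omega^{kt}$ if $l=\lfloor k/n\rfloor+1$, and $f_k(l,t)=0$ otherwise. These vectors form a basis, and $\pi^sf_k=\omega^{ks}f_k$. Split $\{0,\dots,m-1\}$ into intervals $J_i$ with $|J_i|=|S_i|$, and set $u_i=\sum_{k\in J_i}f_k$. The chosen vectors then form a block diagonal matrix with blocks $(\omega^{ks})_{s\in S_i,k\in J_i}$. Up to row scaling, each block is a Vandermonde matrix with distinct nodes. The proof for $v$ is the same. ∎

Let $\mathcal M_H$ be the space of $m\times m$ matrices commuting with $\pi^s$ for all $s\in H$. Its dimension is $m^2/|H|$. Suppose that $\mathcal X(u',v')=\mathcal L^*$ on a block with $|A|,|B|\ge m$, where $(u',v')$ may be complex. By Lemma 1, the matrix $(\langle u_x,v_y\rangle)_{A\times B}$ has rank $m$. Uniqueness of rank factorizations gives an invertible $M$ with

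$$u'_x=Mu_x\ \ (x\in A),\qquad v'_y=M^{-\top}v_y\ \ (y\in B). \tag{7}$$

Since $A$ is invariant under $H$, we have $M\in\mathcal M_H$, over $\mathbb C$ in the complex case.

### 5.2. Dense Patterns Contain Expanding Cells

For a set $Z$ of entries, let $G(Z)$ be the bipartite graph whose edges are the pairs $xy$ representing entries of $Z$. It is invariant under simultaneous shifts of all fibres. Give each row mass $\nu=1/(d_1n)$ and each column mass $\nu=1/(d_2n)$, so the total mass is 2. Give the edge $xy$ weight $\nu(x)\nu(y)$, so the total weight is $|Z|/D$. Write $w(R,R')$ for the weight between two disjoint vertex sets.

For $0<\kappa\le1$, a vertex set $K$ is a *$\kappa$-expander* if $\nu(K)\ge\kappa$ and

$$w(R,R')\ge\kappa\,\nu(R)\nu(R')\quad\text{for every partition }K=R\cup R'.$$

Write $\mathrm{nb}(z)$ for the neighbours of $z$ in $K$. Single vertices have mass at most $\kappa/2$ when $C$ is large, and the following properties hold.

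- **(E1)** Every $z\in K$ has $\nu(\mathrm{nb}(z))\ge\kappa^2/2$.
- **(E2)** If $R\subsetneq K$, some $z\in K\setminus R$ has $\nu(\mathrm{nb}(z)\cap R)\ge\kappa\nu(R)$.
- **(E3)** Deleting a set $F$ of mass at most $\kappa^2/8$ leaves a $\kappa/2$-expander.

For (E1) take $R=\{z\}$, and (E2) follows by averaging. For (E3), partition $K\setminus F$ with $\nu(R')\ge\nu(R)$. Then $\nu(R')\ge\kappa/4$, and

$$w(R,R')\ge\nu(R)\big(\kappa\nu(R')-\nu(F)\big)\ge\tfrac\kappa2\nu(R)\nu(R').$$

**Lemma 3** *If $|Z|\ge\theta D$, then some cell is a $\kappa$-expander in $G(Z)$, where $\kappa>0$ depends only on $\theta$.*

*Proof.* Put $\kappa_0=\theta/3$. Starting from all vertices, split a part whenever it has a partition with $w(R,R')<\kappa_0\nu(R)\nu(R')$. The edges cut in this process weigh at most $2\kappa_0$. The edges inside final parts of mass below $\kappa_0$ weigh at most $\sum\nu(K)^2/4\le\kappa_0/2$. Hence some final part is a $\kappa_0$-expander.

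Now let $K$ be any $\kappa$-expander and put $\delta=\kappa^3/32$. Let $H$ be generated by the shifts $s$ with $\nu(K\cap(K+s))\ge\delta$. It contains the stabilizer of $K$. Its index is below $4/\kappa$. Otherwise $k=\lceil4/\kappa\rceil$ translates with pairwise overlaps below $\delta$ would cover mass at least $k\kappa-k^2\delta/2>2$.

*Suppose that $H$ stabilizes $K$.* Delete $F=K\cap\bigcup_{s\notin H}(K+s)$. This set is $H$-invariant and has mass at most $4\delta/\kappa=\kappa^2/8$. What remains is a cell, and it is a $\kappa/2$-expander by (E3). We stop.

*Otherwise,* replace $K$ by $K'=\bigcup_{s\in H}(K+s)$. We claim that $K'$ is a $\kappa\delta^2/9$-expander. Let $K'=R\cup R'$ be a partition. If some translate has mass at least $\delta/3$ in both parts, then $w(R,R')\ge\kappa\delta^2/9$. This suffices because $\nu(R)\nu(R')\le1$.

If no translate does, each has mass below $\delta/3$ in exactly one part. Two translates overlapping in mass at least $\delta$ have the same small part. By the definition of $H$, all translates then have the same small part, say $R$. By (E1), every vertex of $R$ has neighbours of mass at least $\kappa^2/4$ in $R'$. So $w(R,R')\ge(\kappa^2/8)\nu(R)\nu(R')$, which proves the claim.

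After the first replacement the stabilizer has index below $4/\kappa_0$. Each later replacement at least halves the index. Thus the number of steps is bounded in terms of $\theta$. ∎

### 5.3. Expanding Cells Are Determined

**Lemma 4** *Let the cell $K=A\cup B$, with subgroup $H$, be a $\kappa$-expander in $G(Z)$. If $\mathcal X\in\mathbb T_r$ equals $\mathcal L^*$ on $Z$, then it equals $\mathcal L^*$ on the block of $K$.*

*Proof.* By (E1), every neighbourhood in $K$ has at least $m$ elements.

*Step 1: the linearized problem.* Take unknowns $\dot u_i,\dot v_j$ for the slices meeting $K$, extended to the fibres by shifts. Consider

$$\langle\dot u_x,v_y\rangle+\langle u_x,\dot v_y\rangle=0\quad\text{for all edges }xy\text{ in }K. \tag{8}$$

We claim that the only solutions are

$$\dot u_x=Mu_x\ \ (x\in A),\qquad\dot v_y=-M^\top v_y\ \ (y\in B),\qquad M\in\mathcal M_H. \tag{9}$$

These are well defined because $K$ is a cell. By Lemma 1 they form a space of dimension $\dim\mathcal M_H$. The solution space of (8) is smallest at a generic point. It therefore suffices to find one choice of factors at which every solution has the form (9).

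For each $z_0\in K$, order $K$ starting with $\mathrm{nb}(z_0)$. By (E1) and (E2), we can arrange that the earlier neighbours of every later vertex have mass at least $\kappa^3/2$. Call these sets of earlier neighbours, and the sets $\mathrm{nb}(z_0)$, *test sets*. There are at most $2D^2$ of them.

Choose all $u_i,v_j$ independently and uniformly among the $m$ standard basis vectors. Each row and column is then coloured by a basis vector. The slices are independent, and within a fibre the events that different vertices receive a given colour are disjoint. So a test set $S$ misses a given colour with probability at most

$$e^{-|S|/m}\le e^{-\kappa^3(d_1\wedge d_2)/(2r)}.$$

Since $d_1\wedge d_2\ge Cr\log D$, a union bound gives a choice in which every test set contains every colour.

For colours $a,b$, consider the subgraph of $K$ on the rows of colour $a$ and the columns of colour $b$. It is connected. Indeed, fix a row $z_0$ in it. Every vertex of the subgraph is adjacent to $z_0$ or to a vertex of the subgraph that is earlier in the order for $z_0$.

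On this subgraph, (8) reads $\dot u_x(b)=-\dot v_y(a)$. Hence all these numbers have a common value $M_{ba}$. This gives the formulas (9), and $H$-invariance gives $M\in\mathcal M_H$.

*Step 2: the nonlinear problem.* Write $\mathcal X=\mathcal X(u',v')$. Let $U_S$ and $U'_S$ be the matrices with rows $u_x$ and $u'_x$, $x\in S$. Fix $y\in B$, in lateral slice $j$, and let $B_j$ be $B$ without that fibre. By (E3), Step 1 also applies to the cell $A\cup B_j$.

Let $\Phi(u,v)=(\langle u_x,v_{y'}\rangle)_{x\in A,\,y'\in B_j}$. The solutions (9) lie in the kernel of its Jacobian. By Step 1, the coordinates of $\Phi$ on the edges therefore already have the full Jacobian rank of $\Phi$. These coordinates are equal at $(u,v)$ and $(u',v')$. By (F1), $\Phi(u',v')$ is algebraic over them and has the same matrix rank $m$ as $\Phi(u,v)$.

Thus the column space of $U'_A$ equals that of $\Phi(u',v')$. It is defined over the algebraic closure $\mathbb F$ of $\mathbb Q(u,(v_{j'})_{j'\ne j})$.

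Put $S=\mathrm{nb}(y)$. The vector $U_Sv_y=U'_Sv'_y$ lies in the column space of $U'_S$. This membership is a system of linear equations in $v_y$ over $\mathbb F$. The coordinates of $v_y$ are algebraically independent over $\mathbb F$, so the equations hold identically. Since $U_S$ has rank $m$, the column spaces of $U_S$ and $U'_S$ coincide. Hence there is a vector $\dot v_y$ with

$$U'_Sv_y+U_S\dot v_y=0.$$

Do this for one $y$ in each fibre meeting $B$, and extend by shifts. Then $(u',\dot v)$ solves (8), so $u'_x=Mu_x$ on $A$. For $y\in B$, the vector $M^\top v'_y-v_y$ is now orthogonal to $u_x$ for all $x\in\mathrm{nb}(y)$. It vanishes by Lemma 1. Therefore $\langle u'_x,v'_y\rangle=\langle u_x,v_y\rangle$ on $A\times B$. ∎

*Proof of Lemma 2.* Start with $\mathcal B=\emptyset$. While $Z=Z_{\mathcal X}\setminus\mathcal B$ has more than $\theta D$ entries, apply Lemmas 3 and 4 and add the resulting block to $\mathcal B$. By (E1), this block covers at least $\kappa^3D/4$ entries of $Z$, and it has $|A|,|B|\ge m$ and $|H|/n\ge\nu(A)\ge\kappa^2/2$. So $q=\lceil4/\kappa^3\rceil$ works. ∎

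For $I\subset[d_1]$ and $J\subset[d_2]$, put $\xi=|I|/d_1$ and $\zeta=|J|/d_2$. Let $E_1(I,J)$ be the set of entries $(i,j,t)$ for which exactly one of $i\in I$ and $j\in J$ holds. Let $E_2(I,J)$ be the set for which both hold.

**Lemma 5** *Fix $0<\lambda\le1/8$. Call a slice exceptional if less than a fraction $\frac12+2\lambda$ of its entries lie in $Z_{\mathcal X}$. Suppose that at most a fraction $\lambda$ of the slices in each direction are exceptional. Then there are $I,J$ with $\xi,\zeta\le\lambda$ such that $\mathcal X=\mathcal L^*$ outside $E_1\cup E_2$, and $|Z_{\mathcal X}\cap E_1|\le P(\xi+\zeta)$.*

*Proof.* Let $K$ be the union of the fibres of the other slices. It is a cell with $H=\mathbb Z_n$. In $G(Z_{\mathcal X})$, every neighbourhood in $K$ has mass at least $\frac12+\lambda$. The smaller part $R$ of a partition of $K$ has mass at most 1, so

$$w(R,R')\ge(\tfrac12+\lambda)\nu(R)-\tfrac12\nu(R)^2\ge\lambda\nu(R).$$

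Thus $K$ is a $\lambda/2$-expander. By Lemma 4 and (7), we may choose factors $(u',v')$ of $\mathcal X$ that equal $(u,v)$ on $K$. Put $I=\{i:u'_i\ne u_i\}$ and $J=\{j:v'_j\ne v_j\}$. By Lemma 1, each of these slices has fewer than $m$ agreements in $E_1$. Finally, $m(|I|+|J|)\le P(\xi+\zeta)$. ∎

### 5.4. Agreements Outside the Blocks

For $\mathcal B\in\mathfrak B_q$, let $\sigma(\mathcal B)$ be the larger of the fractions of horizontal and of lateral slices that miss $\mathcal B$. Clearly $\sigma(\mathcal B)\le1-|\mathcal B|/D$.

**Lemma 6** *Fix $0<\eta<1$ and apply Lemma 2 with $\theta=\eta e^{-1-5/\eta}$. Assume (5) and $N\ge P$. Let $\Lambda$ contain each entry independently with probability $p'\le p$. With probability at least $1-e^{-\eta^2m/7}$, the following hold.*

*(a) Every $\mathcal X\in\mathbb T_r$ satisfies $|\Lambda\cap(Z_{\mathcal X}\setminus\mathcal B_{\mathcal X})|\le\sigma(\mathcal B_{\mathcal X})P+2\eta N$.*

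*(b) $\big||\Lambda\cap E|-p'|E|\big|\le\eta N$ whenever $E$ is the complement of some $\mathcal B\in\mathfrak B_q$, or the part of $\mathcal B$ in a set of parallel slices.*

*(c) $\big||\Lambda\cap E|-p'|E|\big|\le\eta N(\xi+\zeta)$ for all $I,J$ and $E\in\{E_1(I,J),E_2(I,J)\}$.*

*Proof.* By (1), part (b) concerns $e^{O_q(d_1+d_2)}$ sets. It follows from (F3), because $N\ge m(d_1+d_2)$. In (c), there are at most $(d_1+d_2)^k$ pairs with $|I|+|J|=k$, and each fails with probability at most $4e^{-\eta^2mk/3}$. Sum over $k\ge1$ and use (5).

For (a), fix $\mathcal X=\mathcal X(u',v')$ and write $\mathcal B=\mathcal B_{\mathcal X}$. Each entry $e$ defines a quadric $Q_e\subset\mathbb C^P$, consisting of the factors whose tensor equals $\mathcal L^*$ at $e$. Let $W$ be an irreducible component of $\bigcap_{e\in\mathcal B}Q_e$ containing $(u',v')$. By (7), the factors of the slices meeting one block vary in a set of dimension at most $m^2/|H|\le qmr$. Every other slice contributes $m$ parameters. Therefore

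$$\dim W\le\sigma(\mathcal B)P+q^2mr\le\sigma(\mathcal B)P+\eta N.$$

Scan $\Lambda\cap Z_{\mathcal X}$ in a fixed order of all entries. Whenever the current $W$ is not contained in $Q_e$, record $e$ and replace $W$ by a component of $W\cap Q_e$ containing $(u',v')$. Each replacement lowers the dimension. So the set $S$ of recorded entries satisfies

$$|S|\le P\wedge\big(\sigma(\mathcal B)P+\eta N\big).$$

For the final $W$, put $T=\{e:W\subset Q_e\}\setminus(\mathcal B\cup S)$. Then $T\subset Z_{\mathcal X}\setminus\mathcal B$, so $|T|\le\theta D$ by (2). Moreover, $\Lambda\cap(Z_{\mathcal X}\setminus\mathcal B)\subset S\cup T$. If (a) fails, then $S\subset\Lambda$ and $|\Lambda\cap T|\ge\eta N$.

Given $\mathcal B$ and $S$, (F2) leaves at most $2^{P+|S|}\le4^P$ possibilities for $W$, and hence for $T$. This list does not depend on $\Lambda$. Since $S$ and $T$ are disjoint, (a) fails with probability at most

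$$|\mathfrak B_q|\,4^P\Big(\sum_Sp^{|S|}\Big)\Big(\frac{e\theta}{\eta}\Big)^{\eta N}\le e^N4^Ne^Ne^{-5N}\le e^{-N}.\qquad∎$$

### 5.5. Proof of Theorem 2

Put $\lambda=\varepsilon/20$ and $\eta=\varepsilon^3/700$. In both parts $N\ge P$. We work on the event that Lemma 6 holds for $\Omega$, and in part (I) also for $\Omega_c$ and $\Omega_b$. Fix $\mathcal X\ne\mathcal L^*$, and write $Z=Z_{\mathcal X}$, $\mathcal B=\mathcal B_{\mathcal X}$ and $\sigma=\sigma(\mathcal B)$.

*Part (I).* Let $\Delta$ be the left side of (6), and put $h=1-|Z|/D$.

Suppose first that $h\ge\lambda/4$, so that also $h\ge1/(d_1\vee d_2)$. Put $g=1-|\mathcal B|/D\ge h\vee\sigma$. By Lemma 6(a,b),

$$\begin{aligned}\Delta&\ge|\Omega_c\setminus\mathcal B|-|\Omega_c\cap(Z\setminus\mathcal B)|-|\Omega_b\setminus\mathcal B|\\&\ge(1-2\gamma)Ng-Pg-4\eta N\ \ge\ (\tau-\varepsilon/2)Nh.\end{aligned}$$

Suppose instead that $h<\lambda/4$. An exceptional slice disagrees on more than a quarter of its entries, so Lemma 5 applies. Using Lemma 6(c) and $2\xi\zeta\le\lambda(\xi+\zeta)$,

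$$\begin{aligned}\Delta&\ge|\Omega_c\cap E_1|-P(\xi+\zeta)-|\Omega_b\cap E_1|-|\Omega_b\cap E_2|\\&\ge N\big[(1-2\gamma)(\xi+\zeta-2\xi\zeta)-\gamma\xi\zeta-(\rho+3\eta)(\xi+\zeta)\big]\\&\ge(\tau-\lambda-3\eta)N(\xi+\zeta).\end{aligned}$$

Since $\xi+\zeta\ge h\vee(d_1\vee d_2)^{-1}$, this proves (6).

*Part (II).* Suppose that $Z$ contains at least a fraction $\beta$ of the samples in every slice. Apply Lemma 6(c) with $I$ or $J$ empty. It shows that any fraction $f$ of the slices in one direction contains at least $(\beta-\eta)Nf$ samples of $Z$.

For the slices missing $\mathcal B$, this and Lemma 6(a) give

$$(\beta-\eta)N\sigma\le\rho N\sigma+2\eta N.$$

Hence $\sigma\le4\eta/\varepsilon$, and $|\Omega\cap(Z\setminus\mathcal B)|\le6\eta N/\varepsilon$.

Let $f$ be the fraction of exceptional slices in one direction. The set $\mathcal B\subset Z$ has density below $\frac12+2\lambda$ in each of them. By Lemma 6(b),

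$$(\beta-\eta)Nf\le(\tfrac12+2\lambda)Nf+7\eta N/\varepsilon.$$

So $f\le14\eta/\varepsilon^2\le\lambda$, and Lemma 5 applies. Summing the agreeing samples over the slices in $I$ and in $J$ gives

$$(\beta-\eta)N(\xi+\zeta)\le P(\xi+\zeta)+2|\Omega\cap E_2|\le(\rho+\lambda+2\eta)N(\xi+\zeta).$$

This forces $\xi+\zeta=0$, that is, $\mathcal X=\mathcal L^*$, a contradiction. ∎

### 5.6. Proofs of Theorem 1 and Corollary 1

*Arbitrary values.* For random positions, the objective of (3) at $\mathcal X\ne\mathcal L^*$ exceeds that at $\mathcal L^*$ by at least the left side of (6), which is positive. For slice-bounded positions, $\math&#99;al L^*$ solves (4). Any solution agrees with it on at least a fraction $1-2\gamma\ge(\rho\vee\frac12)+\varepsilon$ of the samples in every slice, so Theorem 2(II) applies.

*Continuous values.* We first show that, with high probability,

$$\Omega_c\setminus\{e\}\text{ determines }\mathcal L^*\text{ within }\mathbb T_r,\text{ for every entry }e. \tag{10}$$

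For random positions, apply Theorem 2(I) to the outlier-free sample $\Omega_c$, for which $P/\mathbb E|\Omega_c|\le1-\varepsilon$. Every competitor then differs on at least $\varepsilon m/2\ge2$ of its entries. For slice-bounded positions, every slice has at least $m/2$ samples by (F3). So $\Omega_c\setminus\{e\}$ retains at least a fraction $1-\gamma-2/m$ of them, and Theorem 2(II) applies with $\varepsilon/2$.

Let $\mathrm{rk}(E)$ be the transcendence degree of $(\mathcal L^*_e)_{e\in E}$. Step 1 of Lemma 4, applied to all entries, shows that its largest value is $D_f$. Moreover, (10) implies $\mathrm{rk}(\Omega_c\setminus\{e\})=D_f$. Otherwise (F1) and the constant rank theorem would give a real curve of different completions.

Almost surely, the corrupted values are algebraically independent over $\mathbb Q(\mathcal L^*)$. Suppose that $\mathcal X\ne\mathcal L^*$ fits exactly the clean samples in $E\subset\Omega_c$, and also $k$ outliers. By (F1), $\mathrm{rk}(E)+k\le D_f$. By (10), there is some $e\in\Omega_c\setminus E$, and so

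$$D_f=\mathrm{rk}(\Omega_c\setminus\{e\})\le\mathrm{rk}(E)+|\Omega_c\setminus E|-1.$$

Therefore $|E|+k\le|\Omega_c|-1$, so $\mathcal X$ fits fewer samples than $\mathcal L^*$. This proves Theorem 1.

For Corollary 1, let $b$ lateral slices be corrupted. The remaining subtensor has $D_f-mb$ degrees of freedom. The same count shows that a tensor differing from $\mathcal L^*$ on this subtensor fits at most $|\Omega_c|+mb-1$ samples. By Lemma 1, changing the factors $v_j$ of the corrupted slices gives a tensor that fits at least $|\Omega_c|+mb$ samples. ∎

### 5.7. Proof of Theorem 3

If $|E|<D_f$, the conditional law of $\mathcal L^*$ given its entries on $E$ has no atoms. To see this, extend a maximal algebraically independent subset $E_0\subset E$ to $D_f$ algebraically independent entries. By (F1), these have a joint density. The entries on $E$ have only finitely many possible values given those on $E_0$.

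We label each sample 0, 1 or 2, using label 2 only when $c=2$. We then construct a tensor $\mathcal L'$ that agrees with $\mathcal L^*$ on label 0, such that $(\mathcal L^*,\mathcal L')$ is exchangeable given the labels. Samples with label 1 are corrupted. They report independent Gaussians if $c=1$, and the entries of $\mathcal L'$ if $c=2$.

When $c=2$, labels 1 and 2 will be equally likely. Swapping the two tensors, and also these two labels when $c=2$, then preserves both the joint law and the observations. Hence every estimator succeeds with probability at most $\frac12+\mathbb P(\mathcal L'=\mathcal L^*)$.

*Case 1: $c\gamma+\rho\ge1+\varepsilon$.* Give each of the labels $1,\dots,c$ probability $\gamma'$, independently across samples. For random positions, take $\gamma'=\gamma\wedge(1/c)$. If $\gamma>1/c$, label 1 is a random subset of $\Omega_b$, and the rest of $\Omega_b$ is left unchanged. For slice-bounded positions, take $\gamma'=((\gamma-\varepsilon/4)\vee0)\wedge(1/c)$ if $N\ge P/2$, and $\gamma'=0$ otherwise.

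The expected number of samples with label 0 is $(1-c\gamma')N\le P/(1+\varepsilon/2)$. By (F3) and (5), there are fewer than $D_f$ of them with high probability. Let $\mathcal L'$ be a conditionally independent copy of $\mathcal L^*$ given these entries. By the absence of atoms, $\mathcal L'\ne\mathcal L^*$ with high probability.

*Case 2: the positions are slice-bounded, $\rho\le\frac12$ and $c\gamma\ge\frac12+\varepsilon$.* Take $I=[\lfloor d_1/2\rfloor]$ and $J=[\lfloor d_2/2\rfloor]$. Obtain $\mathcal L'$ by negating $u_i$ for $i\in I$ and $v_j$ for $j\in J$. This involution preserves the Gaussian law and changes exactly the entries in $E_1(I,J)$. Label the samples in $E_1(I,J)$ uniformly from $\{1,\dots,c\}$, and give the others label 0. In each slice, the expected fraction of samples with label 1 is $1/(2c)+O(1/(d_1\wedge d_2))$.

In both cases, (F3) and (5) show that any required slice bound holds with high probability. If it fails, the adversary corrupts nothing, which changes the success probability by at most the probability of that event. ∎

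## 6. CONCLUSION

Under the size condition (5), sharp thresholds are established for noiseless exact completion of generic low-tubal-rank tensors in four outlier models. With randomly placed continuous outliers, the number of clean samples needed matches the degrees of freedom to leading order. The proofs leave open whether these thresholds can be reached in polynomial time, and whether recovery near them is stable under noise with dimension-free constants.
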